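# Robust Matrix Completion to Global Optimality: A Dimension-Free Rate and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A bounded loss protects matrix completion against gross errors, at the price of a nonconvex objective. This paper considers the Welsch loss over the nuclear norm ball, for which rank-one updating is known to approach a critical point. We show that a randomized initialization, of the same order of cost as the iterations, makes the method approach a *global minimizer*. No assumption is made on the data, and the rate depends neither on the size of the matrix nor on the scale of the loss. We also prove that the exponent of the rate is optimal under the randomized Exponential Time Hypothesis.

The model is due to Yang, Feng and Suykens [19]. Let $F$ be its cost function, $\beta$ the radius of the ball, $F_0=F(0)$, and $g$ the Frank–Wolfe gap. Their Theorems 8.2 and 8.3 state that the limit points of rank-one updating with an Armijo search are critical, and that

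$$\min_{k\le K} g(L^{(k)})^2=O\left(\beta^2(F_0-F^*)/K\right),\tag{1.1}$$

where $F^*$ is the limit of the computed values. The order $K^{-1/2}$ is also the standard guarantee for general smooth nonconvex problems [11, 13]. Rates for the global error are available under hypotheses such as quasar-convexity [13]. For arbitrary data, these results do not compare $F^*$ with the global minimum $F_{\min}$.

With a budget of $K$ iterations, our algorithm returns, with high probability, a feasible $\widehat L$ such that

$$F(\widehat L)-F_{\min}\le\Delta_K,\qquad g(\widehat L)^2=O\left(\frac{\beta^2\Delta_K}{K}\right),\qquad \Delta_K=O\left(\Big(\frac{\beta^4F_0(\log\log K)^4}{\log K}\Big)^{1/3}\right).\tag{1.2}$$

Thus critical points are replaced by global minimizers, and the fixed factor $F_0-F^*$ in (1.1) is replaced by one that tends to zero. In terms of accuracy, a global error $\varepsilon$ costs $\exp(\widetilde O(\beta^4F_0/\varepsilon^3))$ passes over the data. We show that neither power in

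$$\beta^4F_0/\varepsilon^3=(\beta^2/\varepsilon)^2\,(F_0/\varepsilon)$$

can be lowered by any algorithm, even one allowed polynomial time per pass.

Several ideas come from earlier work. Guessing the values of a few sampled variables and extending them greedily is the exhaustive sampling method for dense constraint satisfaction [1, 10]. Nonuniform sampling for weighted instances appears in [7], and the dependence on the accuracy for free games is studied in [9]. Approximation schemes exist for fully observed matrices of fixed rank $k$ under entrywise $\ell_p$ and $\ell_0$ losses [2, 4]. For example, [4] attains additive error $\varepsilon mn$ in time $\max(m,n)^{(1/\varepsilon)^{\mathrm{poly}(k)}}$. Closest in spirit is [21], which globally minimizes nonconvex Lipschitz losses of a norm-bounded *vector* by repeated random initialization.

The present setting differs in that the observation pattern may be arbitrarily sparse, the rank is free, and the error is not measured against $mn$. On the hardness side, reductions such as [8] use a rank constraint, whereas our feasible set is convex.

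Section 2 states the problem, and Section 3 gives the algorithms. Section 4 proves (1.2), Section 5 proves the lower bound, and Section 6 concludes.

## 2 Problem Formulation

Let $B\in\mathbb R^{m\times n}$ be observed on an index set $\Omega$, and let $\sigma,\beta>0$. Problem (8.4) of [19] is

$$\min_{L\in\mathbf W}F(L)=\sum_{(i,j)\in\Omega}\ell(L_{ij}-B_{ij}),\qquad \ell(z)=\frac{\sigma^2}{2}\left(1-e^{-z^2/\sigma^2}\right),\tag{2.1}$$

where $\mathbf W=\{L:\|L\|_*\le\beta\}$. The gap $g(L)=\max_{W\in\mathbf W}\langle\nabla F(L),L-W\rangle$ vanishes exactly at critical points. We assume $F_0>0$, since otherwise $0$ is optimal.

Put $N=|\Omega|+m+n$. In the upper bounds, arithmetic operations, elementary functions and random draws have unit cost. The letter $C$ denotes absolute constants.

We use three properties of the loss.

- Since $|\ell''|\le1$,
$$|F(X)-F(L)-\langle\nabla F(L),X-L\rangle|\le\tfrac12\|X-L\|_F^2.\tag{2.2}$$
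- Write $\ell=h^2/2$ with $h(z)=\sigma h_1(z/\sigma)$ and $h_1(z)=z\sqrt{(1-e^{-z^2})/z^2}$. The function $h_1$ is smooth, $|h_1|\le1$, and $h_1''$ vanishes at infinity. Also $|h_1'|\le1$, because $z^2e^{-2z^2}\le1-e^{-z^2}$. Hence $|h|\le\sigma$, $|h'|\le1$ and $|h''|\le C/\sigma$. In particular, $\sqrt{2F}$ is 1-Lipschitz.
- Put $d_{ij}(z)=h(z-B_{ij})-h(-B_{ij})$. Then
$$\ell(z-B_{ij})-\ell(B_{ij})=h(-B_{ij})\,d_{ij}(z)+\tfrac12d_{ij}(z)^2.\tag{2.3}$$
The function $d_{ij}$ is 1-Lipschitz and vanishes at $0$. Moreover $|(d_{ij}^2)''|\le C$, uniformly in $\sigma$ and $B_{ij}$.

Define probability vectors on the rows and on the columns by

$$p_i=\frac1{F_0}\sum_{j:(i,j)\in\Omega}\ell(B_{ij}),\qquad q_j=\frac1{F_0}\sum_{i:(i,j)\in\Omega}\ell(B_{ij}).$$

As $\ell\ge0$, *setting row $i$ of any matrix to zero increases $F$ by at most $p_iF_0$*. The same holds for columns, with $q_j$. This observation takes the place of a density assumption on $\Omega$.

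## 3 Computational Algorithms

Fix an accuracy $0<\delta\le\min(F_0,\beta^2)$ and a sufficiently large absolute constant $c_0$. Set

$$a=\beta^2/\delta,\quad b=F_0/\delta,\quad \kappa=a^2b,\quad\Lambda=\log(4\kappa),$$
$$r=\lceil a\rceil,\quad t=\lceil c_0ab\Lambda^3\rceil,\quad\rho=(rab)^{-1/2}.$$

A *label* is an element of $Y=\{z\in\rho\mathbb Z^r:\|z\|^2\le b\}$. We have $|Y|\le(1+2\sqrt b/\rho)^r\le(4\kappa)^r$.

A row labeling $x\in Y^m$ defines the matrix $U(x)$ with rows $\sqrt{\beta p_i}\,x_i$. Its *weight* is $\sum_ip_i\|x_i\|^2=\|U(x)\|_F^2/\beta$. A column labeling $y\in Y^n$ defines $V(y)$ in the same way, with $q$ in place of $p$. If both weights are at most 1, then $U(x)V(y)^\top\in\mathbf W$.

Given costs $c_i:Y\to\mathbb R$, the routine $\mathrm{Select}(c,p)$ produces a labeling of weight at most 1 as follows.

1. Call $i$ *heavy* if $p_i>1/b$, and *light* otherwise. Give the heavy indices, of which there are at most $b$, independent uniform labels. If their weight exceeds 1, return the zero labeling.
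2. Choose a probability distribution on $Y$ for each light index, so as to minimize the expected total cost subject to an expected total weight of at most 1.
3. A basic optimal solution of this linear program splits at most one index between two labels. Give that index the label $0$.

The program in step 2 is a linear multiple-choice knapsack problem, which is solvable in time linear in its number of variables [20].

**Algorithm 1. One trial at accuracy $\delta$**

1. Draw $t$ independent pairs $(j_s,z_s)$, where $j_s\sim q$ and $z_s$ is independently uniform on $Y$.
2. For each row $i$ and each $z\in Y$, compute
$$\hat c_i(z)=p_iF_0+\frac1t\sum_{s:\ z_s\ne0,\ (i,j_s)\in\Omega}\frac{\ell\big(\beta\sqrt{p_iq_{j_s}}\langle z,z_s\rangle-B_{ij_s}\big)-\ell(B_{ij_s})}{q_{j_s}\|z_s\|^2}.$$
Put $\hat x=\mathrm{Select}(\hat c,p)$.
3. For each column $j$ and each $z\in Y$, compute
$$c_j(z)=\sum_{i:(i,j)\in\Omega}\ell\big(\beta\sqrt{p_iq_j}\langle\hat x_i,z\rangle-B_{ij}\big).$$
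Put $\hat y=\mathrm{Select}(c,q)$.
4. Return $U(\hat x)V(\hat y)^\top$ in factored form, with its cost.

The trials supply the starting point for the iteration of [19]. Below, $l,\mu\in(0,1)$ are the Armijo parameters and $c_2\le1/4$ is a small positive absolute constant.

**Algorithm 2. Rank-one updating with budget $K\ge16$**

1. Take as candidates $0$ and a rank-one minimizer of $\langle\nabla F(0),\cdot\rangle$ over $\mathbf W$.
2. Define $\delta$ by $\beta^4F_0/\delta^3=c_2\log K/(\log\log K)^4$. If $\delta\le\min(F_0,\beta^2)$, add the outputs of $\lceil K^{2/3}\rceil$ independent trials to the candidates.
3. Let $L^{(0)}$ be a candidate of least cost. For $k=0,\dots,K-1$, find a rank-one minimizer $W^{(k)}$ of $\langle\nabla F(L^{(k)}),\cdot\rangle$ over $\mathbf W$, and put
$$L^{(k+1)}=L^{(k)}+\alpha_k(W^{(k)}-L^{(k)}).$$
Here $\alpha_k$ is the first of $1,l,l^2,\dots$ for which $F(L^{(k+1)})\le F(L^{(k)})-\mu\alpha_kg(L^{(k)})$.
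4. Return an iterate $\widehat L_K$ of least gap among $L^{(0)},\dots,L^{(K-1)}$.

## 4 Convergence Analysis

**THEOREM 4.1** *For every instance of (2.1), the trials in Algorithm 2 take $O(KN)$ operations in total. With probability at least $1-\exp(-K^{1/3})$,*

$$F(\widehat L_K)-F_{\min}\le\Delta_K,\qquad g(\widehat L_K)^2\le\frac{3\beta^2\Delta_K}{l\mu(1-\mu)K},$$

*where*

$$\Delta_K=\min\left\{F_0,\ \beta^2,\ C\Big(\frac{\beta^4F_0(\log\log K)^4}{\log K}\Big)^{1/3}\right\}.$$

*If the algorithm is run with $K=16,32,64,\dots$, then almost surely every limit point of its outputs is a global minimizer of (2.1).*

The proof rests on four lemmas. The first shows that restricting to labelings loses little.

**LEMMA 4.1** There are labelings $x^*,y^*$ of weight at most 1 such that $L^*=U(x^*)V(y^*)^\top$ satisfies $F(L^*)\le F_{\min}+11\delta$.

**PROOF** We begin with Maurey's sampling argument [15]. By the singular value decomposition, a global minimizer equals $\beta\,\mathbb E[uv^\top]$ for random vectors $u,v$ of norm at most 1. The average of $r$ independent copies of $\beta uv^\top$ has mean square distance at most $\beta^2/r\le\delta$ from it. By (2.2), some realization has cost at most $F_{\min}+\delta/2$. It has the form $UV^\top$, where $U,V$ have $r$ columns and $\|U\|_F^2,\|V\|_F^2\le\beta$.

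Set to zero every row with $\|U_i\|^2>b\beta p_i$. These rows have total $p$-mass at most $1/b$, so the cost rises by at most $\delta$. Do the same for $V$. The cost is now at most $F_{\min}+5\delta/2\le4F_0$. We can write $U_i=\sqrt{\beta p_i}\,x_i$ and $V_j=\sqrt{\beta q_j}\,y_j$ with $\|x_i\|^2,\|y_j\|^2\le b$.

Round all coordinates of the $x_i$ and $y_j$ toward zero to multiples of $\rho$. The weights do not increase, and the product moves by at most $2\beta\rho\sqrt r=2\delta/\sqrt{F_0}$ in Frobenius norm. Since $\sqrt{2F}$ is 1-Lipschitz, the cost rises by at most $2\sqrt8\,\delta+2\delta^2/F_0\le8\delta$. ∎

Fix these labelings. Write $V^*=V(y^*)$ and

$$\pi_j=q_j\|y_j^*\|^2=\|V_j^*\|^2/\beta,\qquad\Phi(x)=F(U(x)V^{*\top}),\qquad\widehat\Phi(x)=\sum_i\hat c_i(x_i).$$

Let $\nu$ be the distribution that gives the pair $(j,y_j^*)$ mass $\pi_j$, and spreads the remaining mass over the pairs $(j,0)$ in proportion to $q_j$. We first analyze a sample from $\nu$, which the algorithm does not know. Two published results are needed.

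- *Contraction* [12, Theorem 4.12]. Let $\epsilon_s$ be independent random signs, and let $\phi_s$ be 1-Lipschitz with $\phi_s(0)=0$. For bounded $\mathcal T\subset\mathbb R^t$ and $k\in\{1,2\}$,
$$\mathbb E\sup_{z\in\mathcal T}\Big|\sum_s\epsilon_s\phi_s(z_s)\Big|^k\le2^k\,\mathbb E\sup_{z\in\mathcal T}\Big|\sum_s\epsilon_sz_s\Big|^k.$$
- *Smooth losses* [17, Theorem 1, after taking square roots]. Consider a class of predictors with worst-case Rademacher complexity $\mathcal R$ on $t\ge3$ points. Let the loss be nonnegative, have an $H$-Lipschitz derivative, and be at most $M$ on the predictions of the class. With probability at least $1-\gamma$, the risk $Q$ and the empirical risk $\widehat Q$ of every predictor satisfy
$$\sqrt Q\le\sqrt{\widehat Q}+C\Big(\sqrt H\,\mathcal R\log^{3/2}t+\sqrt{M\log(1/\gamma)/t}\Big).\tag{4.1}$$

**LEMMA 4.2** Suppose the $t$ pairs are drawn independently from $\nu$. With probability at least $1/2$, we have $\widehat\Phi(x^*)\le\Phi(x^*)+\delta$, and every labeling $x$ of weight at most 2 satisfies

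$$\Phi(x)\le\widehat\Phi(x)+3\delta+2\delta\sqrt{\Phi(x)/F_0}.\tag{4.2}$$

**PROOF** A column with $\pi_j=0$ has $V_j^*=0$ and contributes nothing to $\Phi-F_0$. Hence $\widehat\Phi$ is unbiased. We exhibit three events, each of probability at least $7/8$.

*The fixed labeling.* Let $F^j$ be the part of $F$ that comes from column $j$. Since $\sqrt{2F^j}$ is 1-Lipschitz and $\|L^*_{\cdot j}\|^2\le\beta^2\pi_j$,

$$(F^j(L^*)-F^j(0))^2\le\beta^2\pi_j\,(F^j(L^*)+F^j(0)).$$

The variance of $\widehat\Phi(x^*)$ is therefore at most $\beta^2(F(L^*)+F_0)/t\le13ab\delta^2/t$. Chebyshev's inequality gives the first claim with probability at least $7/8$.

For the second claim, use (2.3) to write $\Phi(x)=F_0+\sum_i(A_i+Q_i)(U_i(x))$, where

$$A_i(u)=\sum_{j:(i,j)\in\Omega}h(-B_{ij})\,d_{ij}(\langle u,V_j^*\rangle),\qquad Q_i(u)=\frac12\sum_{j:(i,j)\in\Omega}d_{ij}(\langle u,V_j^*\rangle)^2.$$

Let $\widehat A_i,\widehat Q_i$ be the corresponding parts of $\widehat\Phi$, in which a sampled column has weight $1/(t\pi_j)$. All four functions vanish at $u=0$, so rows with $p_i=0$ may be ignored.

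Nonzero labels have norm between $\rho$ and $\sqrt b\le2\kappa\rho$. Thus each row has $J=\lceil\log_2(2\kappa)\rceil\le2\Lambda$ radii $\tau$ such that every nonzero value $u$ of $U_i(x)$ satisfies $\tau/2\le\|u\|\le\tau$ for one of them.

*The terms $A_i$.* Symmetrization and contraction give

$$\mathbb E\sup_{\|u\|\le\tau}|A_i(u)-\widehat A_i(u)|^2\le\frac{16\tau^2}{t}\sum_{j:(i,j)\in\Omega,\ \pi_j>0}\frac{h(-B_{ij})^2\|V_j^*\|^2}{\pi_j}\le\frac{32\tau^2\beta p_iF_0}{t}.$$

Let $Z_i$ be the maximum of $|A_i(u)-\widehat A_i(u)|/\|u\|$ over the nonzero values $u$ of $U_i(x)$. Summing over the radii yields $\mathbb EZ_i^2\le128J\beta p_iF_0/t$. For large $c_0$,

$$\mathbb E\Big[2\beta\sum_iZ_i^2\Big]\le256Jab\delta^2/t\le\delta^2/8.$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $7/8$ every $x$ of weight at most 2 satisfies

$$\sum_i|A_i-\widehat A_i|(U_i(x))\le\Big(2\beta\sum_iZ_i^2\Big)^{1/2}\le\delta.\tag{4.3}$$

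*The terms $Q_i$.* Regard $Q_i(u)$ as the risk of the linear predictor $u$ with feature $V_j^*/\sqrt{\pi_j}$ and loss $z\mapsto d_{ij}(\sqrt{\pi_j}z)^2/(2\pi_j)$. Pairs with label $0$ and unobserved entries are given zero feature and zero loss. The features have norm at most $\sqrt\beta$. On $\|u\|\le\tau$ we may therefore take $H=C$, $M=\beta\tau^2/2$ and $\mathcal R\le\tau\sqrt{\beta/t}$.

Apply (4.1) at each radius, with $\gamma=1/(8Jab^2)$. Except with probability $J\gamma$, row $i$ satisfies

$$\Big(\sqrt{Q_i(u)}-\sqrt{\widehat Q_i(u)}\Big)_+^2\le\frac{C\beta\|u\|^2(\log^3t+\log(1/\gamma))}{t}\le\frac{\delta^2\|u\|^2}{4\beta F_0}\tag{4.4}$$

for all values $u$ of $U_i(x)$. The last step holds for large $c_0$, because $\log t\le\log(2c_0)+4\Lambda$ and $\log(1/\gamma)\le3\Lambda$.

For a row where (4.4) fails, its left side is at most $Q_i(u)\le\beta\|u\|^2/2\le b\beta^2p_i/2$. The sum of these bounds over the failing rows has expectation at most $J\gamma b\beta^2/2=\delta^2/(16F_0)$. With probability at least $7/8$, it is at most $\delta^2/(2F_0)$.

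On this event, for every $x$ of weight at most 2, the left sides of (4.4) sum to at most $\delta^2/F_0$. Put $Q=\sum_iQ_i(U_i(x))$ and define $\widehat Q$ likewise. The triangle inequality gives $\sqrt Q\le\sqrt{\widehat Q}+\delta/\sqrt{F_0}$, and also $\sqrt Q\le\sqrt{\Phi(x)}+\sqrt{F_0}$. Hence

$$Q-\widehat Q\le2\delta\sqrt{Q/F_0}\le2\delta+2\delta\sqrt{\Phi(x)/F_0}.$$

Adding (4.3) proves (4.2). ∎

**LEMMA 4.3** There is an absolute constant $c_1$ such that a trial takes at most $e^{c_1\kappa\Lambda^4}N$ operations and, with probability at least $e^{-c_1\kappa\Lambda^4}$, returns a matrix of cost at most $F_{\min}+30\delta$.

**PROOF** A trial takes $O(Ntr(4\kappa)^r)$ operations, which gives the first claim.

The algorithm draws a pair $(j,z)$ with probability $q_j/|Y|$, while $\nu(j,z)\le bq_j$. So the event of Lemma 4.2 has probability at least $\frac12(b|Y|)^{-t}$ under the actual sampling. Independently, all heavy rows and columns receive their labels in $x^*$ and $y^*$ with probability at least $|Y|^{-2b}$. Since $\log(b|Y|)\le3a\Lambda$, the product of these probabilities is at least $e^{-c_1\kappa\Lambda^4}$.

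Suppose both events occur. Then $x^*$ is feasible for the linear program on the rows. Give the split row, if there is one, the cheaper of its two labels, and call the resulting labeling $x'$. Then $\widehat\Phi(x')\le\widehat\Phi(x^*)$. A light row has weight at most 1, so $x'$ has weight at most 2. Lemmas 4.1 and 4.2 give

$$\Phi(x')\le F_{\min}+15\delta+2\delta\sqrt{\Phi(x')/F_0}.$$

As $F_{\min},\delta\le F_0$, this forces $\sqrt{\Phi(x')/F_0}\le1+\sqrt{17}$. Therefore $\Phi(x')\le F_{\min}+26\delta$. Setting a light row to zero costs at most $\delta$, so $\Phi(\hat x)\le F_{\min}+27\delta$.

The column costs are exact, and $y^*$ is feasible for the second linear program. The column step therefore loses at most another $\delta$. ∎

**LEMMA 4.4** If $F(L^{(0)})-F_{\min}\le\Delta\le\beta^2$, then

$$\min_{k<K}g(L^{(k)})^2\le\frac{3\beta^2\Delta}{l\mu(1-\mu)K}.$$

**PROOF** We follow [19, Lemma 8.1], treating the unit step separately. Write $g=g(L^{(k)})$. By (2.2), a step of size $\alpha$ decreases $F$ by at least $\alpha g-2\beta^2\alpha^2$. Taking $\alpha=1$ shows that $g\le\Delta+2\beta^2\le3\beta^2$.

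If $\alpha_k=1$, the decrease is at least $\mu g\ge\mu g^2/(3\beta^2)$. Otherwise $\alpha_k/l$ was rejected, so $\alpha_k\ge l(1-\mu)g/(2\beta^2)$. In both cases the decrease is at least $l\mu(1-\mu)g^2/(3\beta^2)$. The decreases sum to at most $\Delta$. ∎

**PROOF OF THEOREM 4.1** The candidate $0$ has error at most $F_0$. Let $W$ be the other candidate of step 1, and let $L^\circ$ be a global minimizer. Two applications of (2.2) give

$$F(W)\le F_0+\langle\nabla F(0),L^\circ\rangle+\beta^2/2\le F_{\min}+\beta^2.$$

If $\delta>\min(F_0,\beta^2)$, the error of $L^{(0)}$ is thus at most $\min(F_0,\beta^2,30\delta)$.

Otherwise $\kappa=c_2\log K/(\log\log K)^4\ge1$ and $\Lambda\le\log\log K$. Choosing $c_2\le1/(3c_1)$ gives $e^{c_1\kappa\Lambda^4}\le K^{1/3}$. By Lemma 4.3, the trials take $O(KN)$ operations, and the probability that all of them fail is at most $\exp(-K^{1/3})$. If one succeeds, the error of $L^{(0)}$ is again at most $\min(F_0,\beta^2,30\delta)$.

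This quantity is $\Delta_K$. The updates do not increase $F$, and Lemma 4.4 bounds the gap. The last claim follows from the Borel–Cantelli lemma and the continuity of $F$. ∎

**REMARK 4.1** Let $\varepsilon\le\min(F_0,\beta^2)$ and $\kappa_\varepsilon=\beta^4F_0/\varepsilon^3$. Apply Lemma 4.3 with $\delta=\varepsilon/30$, and then Lemma 4.4. After $\exp(O(\kappa_\varepsilon\log^4(4\kappa_\varepsilon)))N$ operations for the initialization, $\lceil\beta^2/\varepsilon\rceil$ rank-one updates suffice. With probability at least $0.9$, they give a matrix of rank $O(\beta^2/\varepsilon)$ with global error at most $\varepsilon$ and gap $O(\varepsilon)$.

## 5 Optimality of the Rate

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$. In this section the data are rational and time is counted in bit operations. The auxiliary letters of Sections 3 and 4 are reused.

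**THEOREM 5.1** *Assume the randomized ETH, and let $x,y\ge0$. Suppose that an algorithm, given an instance of (2.1) and $0<\varepsilon\le\min(F_0,\beta^2)$, returns with probability at least $2/3$ a matrix $L\in\mathbf W$ with $F(L)\le F_{\min}+\varepsilon$. If its running time is*

$$\mathrm{poly}(\text{input size})\cdot\exp\big(O\big((\beta^2/\varepsilon)^x(F_0/\varepsilon)^y\big)\big),$$

*then $x\ge2$ and $y\ge1$.*

We start from a standard consequence of the sparsification lemma [6], the quasi-linear PCP theorem [5], and the linear-size reductions of [14]. There are constants $D$ and $\gamma\in(0,1)$ with the following property. Consider a graph with $v$ vertices, edge set $E$ and degrees at most $D$, and an integer $k\in[\gamma v,|E|]$. Under the randomized ETH, for every $\eta>0$, one cannot distinguish

$$\mathrm{maxcut}\ge k\qquad\text{from}\qquad\mathrm{maxcut}\le k-\gamma v\tag{5.1}$$

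in time $\exp(O(v^{1-\eta}))$.

Fix a rational $\theta>0$. Choose powers of two $P,R$ with $P=\Theta(R^{1+\theta})$ and $v\le PR=O(v)$. The notation $\widetilde O$ hides powers of $\log v$ and constants depending on $D,\gamma,\theta$. Put

$$k^*=2|E|-\mathrm{maxcut},\qquad\varphi(z)=\min(1,|z|).$$

The function $\varphi$ is subadditive and 1-Lipschitz.

We draw the graph inside a matrix with about $P$ rows and $R$ columns. The nuclear norm constraint will enforce linear relations between the entries, but only up to an error of small nuclear norm. Randomly interleaved decoy copies make such an error useless.

### 5.1 Drawing the Graph in a Matrix

Identify the vertices with distinct points of $\{0,1\}^d$, where $2^d=PR$. Write a point as $(i,j)$, with $\log_2P$ bits in $i$ and $\log_2R$ bits in $j$. Replace each edge by two opposite arcs. By König's edge-coloring theorem, the arcs split into $D$ classes, each contained in a permutation of the cube.

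By Beneš's theorem [3], each permutation is an efficiently computable product of $2d-1$ permutations, each of which changes only one prescribed coordinate. (Routing of this kind is familiar from PCP constructions [16].) Create a common layer $0$ and $2d-1$ private layers for each class. An arc $(u,u')$ becomes a path that starts at $u$ in layer $0$, follows these factors through the layers of its class, and returns to $u'$ in layer $0$.

Call the vertices of these paths *nodes* and their steps *moves*. The paths are internally disjoint, and each node meets at most $2D$ moves.

Give each node $o=(\text{layer},i,j)$ an independent uniform shift $a_o\in\mathbb Z_{2D+1}$. For $c\in\mathbb Z_{2D+1}$, the *cell* of $o$ in *copy* $c$ is the position with

$$\text{row }(\text{layer},i,a_o+c),\qquad\text{column }(\text{layer},j,a_o+c).$$

Let $I$ and $J$ be the sets of all possible row and column triples. In each copy, draw a move $o\to o'$ as two directed *links*. A vertical link leads from the cell of $o$ to a *corner cell*, which has the row of $o'$ and the column of $o$. A horizontal link leads from there to the cell of $o'$.

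The two layers of a corner cell are different, and they determine the class and the step. In that step, either all moves preserve $i$ or all moves preserve $j$. So the corner cell determines its move. The copies are therefore disjoint subdivisions of the doubled graph.

Write $e^-$ and $e^+$ for the tail and the head of a link $e$. Put $b_e=1$ for the first link of each path in copy $0$, and $b_e=0$ for all other links.

**LEMMA 5.1** For all real values $z$ on the cells of copy $0$,

$$\sum_{e\text{ in copy }0}\varphi(z_{e^-}-z_{e^+}-b_e)\ge k^*.$$

Moreover, some $z$ with values in $\{0,1\}$ violates exactly $k^*$ of the equations $z_{e^-}-z_{e^+}=b_e$.

**PROOF** Replace $z$ by $\lfloor z+\zeta\rfloor$, with a common $\zeta$ uniform on $[0,1)$. The displayed sum is the expected number of violated equations. If the path of $(u,u')$ has no violation, the rounded values satisfy $z_u-z_{u'}=1$. This holds for at most one arc of each edge, and only if the endpoints have different parity. So at least $k^*$ paths contain a violation.

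Conversely, take the indicator of a maximum cut, and give the interior cells of each path the value of its head. Only first links can be violated, and exactly one arc of each cut edge is satisfied. ∎

Let $I'$ be the set of ordered pairs of distinct elements of $I$ whose cube parts differ in at most one bit. Define $A_1:\mathbb R^I\to\mathbb R^{I\cup I'}$ and $H_1:\mathbb R^{I\cup I'}\to\mathbb R^{I'}$ by

$$(A_1z)_i=z_i,\qquad(A_1z)_{(i,i')}=z_i-z_{i'},\qquad(H_1z)_{(i,i')}=z_{(i,i')}-z_i+z_{i'}.$$

Then $H_1A_1=0$. Define $J',A_2,H_2$ likewise from $J$. The sizes $n_1=|I\cup I'|$ and $n_2=|J\cup J'|$ satisfy $P\le n_1=\widetilde O(P)$ and $R\le n_2=\widetilde O(R)$.

Consider matrices $X\in\mathbb R^{n_1\times n_2}$. A vertical link from $(i,j)$ to $(i',j)$ has the position $((i,i'),j)$. A horizontal link from $(i,j)$ to $(i,j')$ has the position $(i,(j,j'))$. We observe the value $b_e$ at the position of each link $e$, and the value $0$ at each cell of the copies $c\ne0$.

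Let $T$ be the number of these observations, so that $2|E|\le T=\widetilde O(v)$. Let $\Psi(X)$ be the sum of $\varphi$ over their residuals. Finally, put

$$S(X)=\operatorname{diag}(H_1X,\ XH_2^\top).$$

The numbers $S_e=X_e-X_{e^-}+X_{e^+}$ occupy distinct positions of $S(X)$.

**LEMMA 5.2** There is a rational $s=\Theta(v/\sqrt{n_1+n_2})$ such that, with probability at least $0.9$ over the shifts, every $X$ with $\|S(X)\|_*\le s$ satisfies $\Psi(X)\ge k^*-\gamma v/4$.

**PROOF** For any matrix $S$ of the size of $S(X)$, let $\Sigma_0$ be the sum of $\varphi(S_e)$ over copy $0$, and $\Sigma_1$ the sum over the other copies. We first bound

$$\Xi=\sup_{\|S\|_*\le s}\Big(\Sigma_0-\frac{\Sigma_0+\Sigma_1}{2D+1}\Big)\ge0.$$

Split the moves into at most $4D$ matchings, and treat the vertical and horizontal links of each matching separately. For one such group, condition on the differences $a_{o'}-a_o$ along its moves. The set of $2D+1$ positions of each link is then fixed. The position belonging to copy $0$ is uniform in this set, independently across the group.

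By symmetrization, contraction and nuclear norm duality, the expected supremum for the group is at most $Cs\,\mathbb E\|\mathcal E\|_{\rm op}$. Here $\mathcal E$ has independent random signs at distinct positions and zeros elsewhere. Such a matrix satisfies $\mathbb E\|\mathcal E\|_{\rm op}\le C\sqrt{n_1+n_2}$ [18, Theorem 4.4.5]. Thus $\mathbb E\,\Xi\le CDs\sqrt{n_1+n_2}$. For a suitable $s$, Markov's inequality gives $\Xi\le\gamma v/8$ with probability at least $0.9$.

Now take $S=S(X)$, and split $\Psi=\Psi_0+\Psi_1$ between copy $0$ and the other copies. Each cell meets at most $2D$ links, so subadditivity gives $\Sigma_1\le2D\Psi_1$. Together with $\Xi\le\gamma v/8$, this yields $\Sigma_0\le\Psi_1+\gamma v/4$.

Since $X_{e^-}-X_{e^+}-b_e=(X_e-b_e)-S_e$, Lemma 5.1 gives $k^*\le\Psi_0+\Sigma_0\le\Psi(X)+\gamma v/4$. ∎

### 5.2 Enforcing the Linear Relations

Let $H=\operatorname{diag}(H_1,H_2)$. Choose an integer $w=\widetilde O(1)$ that exceeds both $\|H\|_{\rm op}^2$ and the number of nonzero entries in any row of $H^\top H$. Put

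$$G=\mathrm{Id}-H^\top H/w.$$

This matrix is block diagonal, has at most $w$ nonzero entries per row, and satisfies $0\preceq G\preceq\mathrm{Id}$.

**LEMMA 5.3** Let $M$ be a square matrix of order $n_1+n_2$ with upper right block $X$ and $\|M\|_*\le\beta$. Then $\xi=\beta-\langle G,M\rangle$ is nonnegative, and $\|S(X)\|_*\le2\sqrt{w\beta\xi}$.

**PROOF** Let $M=\sum_is_iu_iv_i^\top$ be a singular value decomposition. Since $G\succeq0$,

$$u_i^\top Gv_i\le\tfrac12(u_i^\top Gu_i+v_i^\top Gv_i)=1-\frac{\|Hu_i\|^2+\|Hv_i\|^2}{2w}.$$

Hence $\sum_is_i(\|Hu_i\|^2+\|Hv_i\|^2)\le2w\xi$. The two blocks of $S(X)$ are submatrices of $HM$ and $MH^\top$. By the Cauchy–Schwarz inequality,

$$\|S(X)\|_*\le\sum_is_i(\|Hu_i\|+\|Hv_i\|)\le2\sqrt{w\beta\xi}.\qquad∎$$

We now define the instance. Taking $\gamma$ rational, set

$$\sigma=1/\lceil4T/(\gamma v)\rceil,\qquad\varepsilon=\sigma^2\gamma v/16.$$

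Choose a rational $\alpha>0$ with $4wn_2/\varepsilon\le\alpha^2\le16wn_2/\varepsilon$. Since $\varepsilon\le v\le n_1n_2$, we have $\alpha^2n_1\ge2$. Put

$$\beta=2\alpha n_1n_2,\qquad\xi_0=s^2/(4w\beta),\qquad\lambda=\sigma^2T/\xi_0.$$

These parameters satisfy

$$1/\sigma=\widetilde O(1),\qquad\alpha=\widetilde O(P^{-1/2}),\qquad\beta=\widetilde O(R\sqrt P),\qquad\lambda=\widetilde O(\sqrt P).$$

The linear term $-\lambda\langle G,M\rangle$ will be produced by many small observations. For a perfect square $\omega$, let $E_i=\mathrm{Id}_{n_i}\otimes(\mathbf 1_\omega/\sqrt\omega)$. Define the isometries

$$E_{\rm r}=\operatorname{diag}(\mathrm{Id}_{n_1},E_2),\qquad E_{\rm c}=\operatorname{diag}(E_1,\mathrm{Id}_{n_2}).$$

The unknown $L$ has size $(n_1+\omega n_2)\times(\omega n_1+n_2)$. Its upper right $n_1\times n_2$ block $X$ carries the observations of Section 5.1. In the two diagonal blocks, we observe the nonzero entries of $B'=\lambda E_{\rm r}GE_{\rm c}^\top$.

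The entries of $B'$ have magnitude at most $\bar b=\lambda/\sqrt\omega$. The quantity $\|B'\|_F^2=\lambda^2\|G\|_F^2=\widetilde O(P^2)$ does not depend on $\omega$. We can therefore choose $\omega$, polynomial in $v$, such that

$$\bar b(\beta+\bar b)\le\sigma^2/4,\qquad64\bar b^2\|B'\|_F^2/\sigma^2\le\varepsilon.\tag{5.2}$$

The instance has polynomial size. We have $F_0\le(\sigma^2T+\|B'\|_F^2)/2=\widetilde O(P^2)$. Also $F_0\ge2|E|\ell(1)\ge\varepsilon$ and $\beta^2\ge n_1n_2\ge\varepsilon$. Consequently,

$$1\le\beta^2/\varepsilon=\widetilde O(R),\qquad1\le F_0/\varepsilon=\widetilde O(R^\theta).\tag{5.3}$$

**LEMMA 5.4** Put $k_0=2|E|-k$, $C_0=\|B'\|_F^2/2-\lambda\beta$ and $f=C_0+\sigma^2k_0/2$. Let $v$ be sufficiently large. In the first case of (5.1), $F_{\min}\le f+\varepsilon$. In the second case, $F_{\min}\ge f+3\varepsilon$ with probability at least $0.9$.

**PROOF** For $|z|\le\beta$ and $|b|\le\bar b$, we claim that

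$$\frac{b^2}2-bz-\frac{64b^4}{\sigma^2}\le\ell(z-b)\le\frac{b^2}2-bz+\frac{z^2}2.\tag{5.4}$$

Put $u=z-b$, so that $b^2/2-bz=-bu-b^2/2$. The upper bound is $\ell(u)\le u^2/2$. If $|u|\le4|b|$, the lower bound follows from $\ell(u)\ge u^2/2-u^4/(4\sigma^2)$. Otherwise it follows from $\ell(u)\ge\min(u^2,\sigma^2)/4\ge|bu|$, where we used (5.2).

*First case.* Let $Z\in\{0,1\}^{I\times J}$ carry the assignment of Lemma 5.1 on the cells of copy $0$, and vanish elsewhere. Put

$$\Gamma=\begin{pmatrix}\sqrt\alpha\,A_1Z\\A_2/\sqrt\alpha\end{pmatrix},\qquad M=\Gamma\Gamma^\top+\tau\operatorname{diag}(A_1A_1^\top,0).$$

We have $\operatorname{tr}\Gamma\Gamma^\top\le\alpha n_1n_2+2n_2/\alpha\le\beta$, and the diagonal entries of $A_1A_1^\top$ are 1 or 2. So some $\tau\in[0,2\alpha n_2]$ gives $\operatorname{tr}M=\beta$. Since $M\succeq0$ and $HM=0$, it follows that $\|M\|_*=\langle G,M\rangle=\beta$.

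The entries of the two diagonal blocks of $M$ are bounded in magnitude by $5\alpha n_2$ and $2/\alpha$, respectively. Hence

$$\frac12\sum_{G_{ij}\ne0}M_{ij}^2\le\frac w2\Big(25\alpha^2n_1n_2^2+\frac{4n_2}{\alpha^2}\Big)\le\widetilde O(R^2)+\frac\varepsilon2\le\varepsilon.$$

The last step holds for large $v$, because $R^{2+\theta}=\widetilde O(\varepsilon)$.

Take $L=E_{\rm r}ME_{\rm c}^\top\in\mathbf W$. By (5.4), the observations of $B'$ contribute at most $C_0+\varepsilon$. The block $X=A_1ZA_2^\top$ fits all but $k^*\le k_0$ of its observations exactly, and each remaining one costs at most $\sigma^2/2$. Thus $F(L)\le f+\varepsilon$.

*Second case.* Here $k^*\ge k_0+\gamma v$. Assume the event of Lemma 5.2, and let $L\in\mathbf W$. The matrix $M=E_{\rm r}^\top LE_{\rm c}$ has nuclear norm at most $\beta$ and the same upper right block $X$. With $\xi$ as in Lemma 5.3, (5.2) and (5.4) show that the observations of $B'$ contribute at least $C_0+\lambda\xi-\varepsilon$.

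If $\xi>\xi_0$, then $\lambda\xi\ge\sigma^2T\ge\sigma^2k^*$, which already gives $F(L)\ge f+3\varepsilon$.

If $\xi\le\xi_0$, Lemmas 5.3 and 5.2 give $\Psi(X)\ge k_0+3\gamma v/4$. We also have

$$1-e^{-z^2/\sigma^2}\ge\varphi(z)-\sigma\qquad\text{for all }z.$$

This is trivial for $|z|\le\sigma$. For $\sigma\le|z|\le1$, the left side is at least $1-\sigma/|z|\ge|z|-\sigma$. For $|z|>1$, it follows by monotonicity. As $\sigma T\le\gamma v/4$, we obtain

$$F(L)\ge C_0-\varepsilon+\frac{\sigma^2}2\Big(k_0+\frac{\gamma v}2\Big)=f+3\varepsilon.\qquad∎$$

**PROOF OF THEOREM 5.1** Run the assumed algorithm on this instance. Accept if its output is feasible and its cost, evaluated to within $\varepsilon/4$, is below $f+5\varepsilon/2$. By Lemma 5.4, this decides (5.1) with bounded error. By (5.3), it takes time $\exp(\widetilde O(R^{x+\theta y}))$.

Since $v=\Theta(R^{2+\theta})$, the randomized ETH forces $x+\theta y\ge2+\theta$. This holds for every rational $\theta>0$. Letting $\theta\to0$ gives $x\ge2$, and letting $\theta\to\infty$ gives $y\ge1$. ∎

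**REMARK 5.1** Suppose that, for some $\eta>0$, a method with polynomial-time iterations guaranteed the global error $O\big((\beta^4F_0)^{1/3}(\log K)^{-1/3-\eta}\big)$ after $K$ iterations. It would meet the hypothesis of Theorem 5.1 with $x=2/(1+3\eta)$ and $y=1/(1+3\eta)$. Under the randomized ETH, the exponent $1/3$ in Theorem 4.1 is therefore optimal.

## 6 Conclusion

For Welsch matrix completion over the nuclear norm ball, convergence to a critical point can be strengthened to convergence to the set of global minimizers, for arbitrary data and at a dimension-free rate. A global error $\varepsilon$ costs $\exp(\widetilde O(\beta^4F_0/\varepsilon^3))$ passes over the observations, and both powers in the exponent are optimal under the randomized ETH. The same algorithm improves the $O(K^{-1/2})$ bound on the gap by a factor $(\log K)^{1/6-o(1)}$.

The lower bound concerns the global error, and we do not claim that the bound on the gap is optimal. The absolute constants are large, so the results describe worst-case complexity and do not establish a practical speedup.
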